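\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}

\title{Removing the Exponential Price of Super Heavy Tails:\\ An Exact and Optimal Reduction to Gaussian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

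\begin{document}
\maketitle

\begin{abstract}
\citet{zhong} showed that any bandit algorithm for sub-Gaussian rewards can be run under symmetric noise satisfying only $\Pr(|\eta|>y)\le y^{-\alpha}$. Their reduction repeats each pull at least $4^{2/\alpha}\log(T/\delta)\log(1/\delta)$ times. We lower this overhead to $O(1+\alpha^{-2})$ and prove that this order is optimal. Our tool is a sequential filter that turns the rewards of an arm with center $\mu\in[-1,1]$ into a variable whose law is \emph{exactly} $\cN(\mu,1)$. The filter uses no information about the noise. It is valid for every symmetric law, and also when the law changes with the history. For linear bandits this gives regret $O((1+\alpha^{-1})\,d\sqrt T\log(T/\delta))$, which matches a lower bound up to the logarithm. More generally, we determine the cost of exact filtering for every class of symmetric laws: up to absolute constants, it equals the number of samples needed to estimate $\mu$ with mean error $1/4$.
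\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner repeatedly picks an arm $x\in\RR^d$ and observes $\theta^\top x+\eta$, where $\theta$ is unknown and $\eta$ is noise. The multi-armed bandit (MAB) is the case of orthonormal arms. Under Gaussian noise both problems are well understood. The regret over $T$ rounds is $\tilde O(d\sqrt T)$ in general and $O(\sqrt{dT})$ for MAB, and there are many algorithms with finer guarantees \citep{ls}.

Heavy tails change the picture. If only a moment of order $1+\epsilon\le2$ is bounded, the regret grows like $T^{1/(1+\epsilon)}$ \citep{bubeck,shao}. \citet{zhong} observed that symmetry restores the rate $\sqrt T$, even for \emph{super heavy-tailed} noise, which satisfies only $\Pr(|\eta|>y)\le y^{-\alpha}$ and may have no mean. Their main theorem is a black-box reduction. Each arm requested by a base algorithm is pulled $\tilde n$ times, and a mean of medians is passed back. A base regret of $R(d,T,\delta)$ becomes $\tilde n R(d,T/\tilde n,\delta)$, where, for a parameter $\varepsilon\in(0,1)$,
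\begin{equation}\label{eq:old}
\tilde n\ \ge\ \max\Big\{\big(16\log\tfrac{2T}{\delta}\big)^{\frac1\varepsilon},\ \big(2\cdot4^{2/\alpha}\log\tfrac4\delta\big)^{\frac1{1-\varepsilon}}\Big\}\ \ge\ 32\cdot4^{2/\alpha}\log\tfrac{2T}{\delta}\,\log\tfrac4\delta .
\end{equation}
This overhead is exponential in $1/\alpha$, grows with $T$ and $1/\delta$, and requires a known lower bound on $\alpha$. Moreover, the filtered rewards are light-tailed only on an event of high probability, and their law is unknown. We therefore ask:

\begin{center}
\textit{What is the true price of running a Gaussian bandit algorithm\\ on super heavy-tailed payoffs?}
\end{center}

We answer this question up to absolute constants. Our contributions are as follows.
\begin{itemize}
\item We construct a parameter-free filter whose output is exactly $\cN(\mu,1)$. It uses $O(1+\alpha^{-2})$ pulls on average, with an exponential tail (Theorem~\ref{thm:filter}). The noise law may depend on the arm and on the whole history.
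\item We obtain a black-box reduction with overhead $\tilde n=O(1+\alpha^{-2})$ in place of \eqref{eq:old} (Theorem~\ref{thm:regret}), and we show that no reduction can have a smaller order (Theorem~\ref{thm:lower}). For i.i.d.\ noise, no knowledge of $\alpha$ and no tail condition are needed (Corollary~\ref{cor:unknown}).
\item For an arbitrary class of symmetric laws, we show that exact Gaussian simulation has the same cost as rough estimation of the center (Theorem~\ref{thm:class}). The reduction holds with this cost as its overhead.
\end{itemize}

\subsection{Related Works}

Bandits under a $(1+\epsilon)$-th moment bound are studied by \citet{bubeck,medina,shao,tajdini}, among others. \citet{genalti} characterize the price of not knowing the moment parameters. These works do not assume symmetry, and they need the mean to exist.

The closest work is \citet{zhong}, whose model and wrapper we keep. Two later papers treat symmetric noise without a mean in MAB, using median estimates in the manner of \citet{puchkin}. \citet{dorn} obtain regret $O(\log T\sqrt{dT\log T})$. \citet{kornilov} obtain $\tilde O(\sqrt{dT})$ under a bound on the noise density, with a constant that is at least exponential in $1/\alpha$. Both papers analyze particular families of algorithms. In offline regression, \citet{dorsi} show that the Huber estimator pays the inverse square of the fraction of small errors. The same inverse square appears in our bound. What is new here is that this budget suffices to remove all dependence of the output on the unknown noise law.

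Our tools come from the theory of Bernoulli factories \citep{keane,nacu,huber16}, which \citet{dughmi} used for black-box reductions in mechanism design. A Bernoulli factory starts from a bounded unbiased estimate of its parameter. We have no such estimate, and constructing one is our main step. \citet{lou} give approximate reductions between location models, starting from specific known noise laws.

\section{Preliminaries}

\subsection{Notation}
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The \emph{past} consists of all rewards seen and all random choices made so far. The learner draws fresh random numbers when it needs them. Every statement about a call of a procedure is conditional on the past at the start of that call, and holds whatever this past is.

A \emph{$v$-coin} is a $\{-1,1\}$-valued variable with conditional mean $v$. Successive $v$-coins are therefore i.i.d. A variable in $[-1,1]$ can be rounded at random to a coin with the same mean.

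A cost $N\ge0$ has \emph{scale $s$} if $\EE e^{N/s}\le2$. In that case $\EE N\le s$ and $\Pr(N\ge x)\le2e^{-x/s}$.

\subsection{Linear Bandits}
An instance consists of an arm set $\cX$ in the unit ball of $\RR^d$ and a vector $\theta$ with $\|\theta\|_2\le1$. In round $t$ the learner picks $x_t\in\cX$ and sees $r_t=\theta^\top x_t+\eta_t$. With $x^*$ an optimal arm,
\[
\Reg(T)=\sum_{t=1}^T\theta^\top(x^*-x_t).
\]
This is the model of \citet{zhong}. Our reduction uses only that every arm has its center in $[-1,1]$ and can be pulled repeatedly. We view the environment as a rule that assigns a noise law to every history. Where the rule is unspecified, for instance after round $T$, we let the noise be zero.

\subsection{Super Heavy-Tailed Noise}
Throughout the paper, $L=1000$ and $b=1/100$.

\begin{definition}\label{def:noise}
Suppose that each $\eta_t$ is symmetric given the past, which includes $x_t$. The noise has an \emph{$\alpha$-heavy tail} if $\Pr(|\eta_t|>y\mid\text{past})\le y^{-\alpha}$ for all $t$ and all $y>0$. It is \emph{$\kappa$-regular}, for $\kappa\in(0,1]$, if $\EE[\sech^2(\eta_t/L)\mid\text{past}]\ge\kappa$ for all $t$.
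\end{definition}

\citet{zhong} consider independent noise and take $\alpha$ to be the largest valid exponent. Our upper bounds need neither restriction, and our lower bound (Theorem~\ref{thm:lower}) respects both.

The number $\kappa$ is a smoothed version of the probability that the noise is of constant size. Every symmetric law $P$ is regular, with $\kappa(P)=\EE_P\sech^2(\eta/L)>0$. An $\alpha$-heavy tail gives $\Pr(|\eta_t|\le e\mid\text{past})\ge1-e^{-\alpha}\ge0.63\min\{\alpha,1\}$. Hence
\begin{equation}\label{eq:alpha}
\text{noise with an $\alpha$-heavy tail is $\kappa$-regular with }\kappa=\tfrac12\min\{\alpha,1\}.
\end{equation}

Put $q_t=\sech^2(r_t/L)\in(0,1]$. Since $\log\sech^2$ is $2$-Lipschitz, $q_t$ is within a factor $2$ of $\sech^2(\eta_t/L)$. On $[0,1]$ we have $e^{-q}\le1-(1-e^{-1})q$. So $\kappa$-regular noise satisfies
\begin{equation}\label{eq:q}
\EE[e^{-q_t}\mid\text{past}]\le e^{-0.3\kappa}.
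\end{equation}

\subsection{Tools from Exact Simulation}
The next three lemmas are standard in substance. We prove them in the uniform form that we need.

\begin{lemma}[Composition]\label{lem:comp}
Suppose that a procedure makes $K$ successive calls, that $K$ has scale $s_1\ge1$, and that the cost of each call has scale $s_2$. Then the total cost $N$ has scale $14s_1s_2$.
\end{lemma}
\begin{proof}
Let $N_i$ be the cost of call $i$, with $N_i=0$ if the call is not made. Successive conditioning gives $\EE e^{(N_1+\dots+N_k)/s_2}\le2^k$. With $k=\lfloor x/s_2\rfloor$,
\[
\Pr(N>x)\le\Pr(K\ge k+1)+2^ke^{-x/s_2}\le3e^{-0.3x/(s_1s_2)}.
\]
Integrating this bound proves the claim.
\end{proof}

Doubling with exponential tails is due to \citet{nacu}. The proof below uses the path-counting estimator of \citet{gms}.

\begin{lemma}[Doubling]\label{lem:double}
There are a procedure and an absolute constant $D\ge1$ such that, for every $|v|\le1/10$, the procedure turns $v$-coins into a $2v$-coin, and the number of coins it uses has scale $D$.
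\end{lemma}
\begin{proof}
Fix integers $a\ge2$ and $m\ge1$, and take Bernoulli$(p)$ bits with $(m+1)p<1$. Start a walk at $a$, and move by $+m$ on a one and by $-1$ on a zero. Let $n$ be the time at which the walk first hits $0$, and let $k$ be the number of ones seen. Then $n=a+(m+1)k$.

By the cycle lemma \citep{dm}, there are $\frac an\binom nk$ such paths for a given $k$. By the same formula, $\frac{a+m}{n-1}\binom{n-1}{k-1}$ of them start with a one. These paths are equally likely, so
\[
p=\Pr(\text{the first bit is one})=\EE\,\frac{(a+m)k}{a(n-1)}.
\]
Output a one with probability $(m+1)k/(n-1)\le1$. The result is a Bernoulli bit with parameter $\frac{a(m+1)}{a+m}p$.

A $v$-coin and a fair bit give a Bernoulli$((1+v)/4)$ bit. The walk with $(a,m)=(16,2)$ multiplies this parameter by $8/3$, and the complement of its output has parameter $(1-2v)/3$. Feeding these complements to the walk with $(a,m)=(3,1)$ gives parameter $(1-2v)/2$. Return $-1$ on a one and $+1$ on a zero. This is a $2v$-coin.

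Both walks have bounded steps and drift at most $-0.175$. By Hoeffding's inequality their lengths have scale $O(1)$, and Lemma~\ref{lem:comp} finishes the proof.
\end{proof}

The third lemma is rejection sampling by Poisson thinning, as in \citet{beskos} and \citet{dughmi}.

\begin{lemma}[From coins to Gaussians]\label{lem:gauss}
For every $\sigma>0$ there is a procedure that, for every $|v|\le1$, turns $v$-coins into a $\cN(v,\sigma^2)$ variable. The number of coins it uses has a scale that depends only on $\sigma$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the standard normal density. Draw $X$ with density $\varphi(x)e^{|x|}/Z$, where $Z\le2\sqrt e<4$. Flip a Poisson$(2|X|)$ number of coins, and accept $X$ if all of them equal $\sign(X)$. Otherwise start again.

Given $X$, the acceptance probability is $e^{-|X|+vX}$. So a trial succeeds with probability $e^{v^2/2}/Z>1/4$, and the accepted value is $\cN(v,1)$. The number of coins in one trial has a fixed law with finite exponential moments. By Lemma~\ref{lem:comp}, the total has scale $O(1)$.

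For general $\sigma$, average $\lceil\sigma^{-2}\rceil$ such values and add independent centered Gaussian noise to bring the variance up to $\sigma^2$.
\end{proof}

\section{An Exact Gaussian Filter for Super Heavy-Tailed Noises}

In this section we fix one arm, with rewards $r_j=\mu+\eta_j$ and $|\mu|\le1$. An \emph{exact filter} pulls this arm an almost surely finite number of times and returns a $\cN(\mu,1)$ variable.

By Lemma~\ref{lem:gauss}, it is enough to find a bounded and exactly unbiased estimate of $\mu$. The usual robust estimators do not provide one. A median of independent rewards is symmetric about $\mu$ but unbounded, and clipping it creates a bias that depends on the noise law. On the other hand, $\tanh((r_j-\mu)/L)$ is bounded and exactly centered, but it involves the unknown $\mu$.

We use this second quantity. We expand it as a power series in a parameter $v$ that encodes $\mu$, and we replace each power $v^k$ by a product of $k$ coins. The coins are produced by the same procedure, recursively. Suitable weights cancel most of the linear term, and this makes the recursion die out.

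\subsection{The Filter}
Set
\[
u=\tanh(\mu/L),\qquad v=u/b\in[-\tfrac1{10},\tfrac1{10}],\qquad\rho=\frac1{100D}.
\]
Fix an absolute constant $\lambda\in(0,b/20]$ such that $\lambda+2\exp(-b^2/(1440\lambda))\le\rho$.

\begin{algorithm}[H]
\caption{\textsc{Scan}}\label{alg:scan}
\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$}
\STATE Set $w_j=\lambda(1+q_1+\dots+q_{j-1})/j$.
\STATE Pull the arm, and set $y_j=\tanh(r_j/L)$ and $q_j=1-y_j^2$.
\STATE Set $S_j=\sum_{i\le j}w_iy_i$ and $A_j=\sum_{i\le j}w_iq_i$.
\STATE If $A_j\ge1-\lambda$ or $|S_j|\ge b/5$, set $\tau=j$ and leave the loop.
\ENDFOR
\RETURN $a_0=S_\tau/b$, \ $a_1=1-A_\tau$, \ and $a_k=-b^{k-1}\sum_{j\le\tau}w_jq_jy_j^{k-1}$ for $k\ge2$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Coin}}\label{alg:coin}
\begin{algorithmic}[1]
\STATE Obtain $(a_k)_{k\ge0}$ from \textsc{Scan}, and take exactly one of the following branches.
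\STATE With probability $|a_0|$, return $\sign(a_0)$.
\STATE With probability $|a_1|/2$, run the procedure of Lemma~\ref{lem:double} on new calls of \textsc{Coin}, and return its output times $\sign(a_1)$.
\STATE For each $k\ge2$, with probability $|a_k|$, return $\sign(a_k)$ times the product of $k$ new calls of \textsc{Coin}.
\STATE With the remaining probability, return a fair sign.
\end{algorithmic}
\end{algorithm}

At most one coefficient with $k\ge2$ has to be computed in a call: propose $k$ with probability $b^{k-1}$, and keep it with probability $|a_k|/b^{k-1}$. The last step of the filter, which converts the coins into a Gaussian variable, is given in the proof of Theorem~\ref{thm:filter}.

\subsection{Theoretical Guarantees of the Filter}

We first isolate what the recursion needs. For a number $|v|\le1/10$, a \emph{probe for $v$} is an almost surely terminating procedure that returns real numbers $(a_k)_{k\ge0}$ such that
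\begin{enumerate}
\item[(P1)] $|a_0|\le1/4$, $|a_1|\le1$, and $|a_k|\le b^{k-1}$ for $k\ge2$;
\item[(P2)] $\EE\sum_{k\ge0}a_kv^k=v$;
\item[(P3)] $\EE|a_1|\le\rho$.
\end{enumerate}
By (P1), the probabilities in lines 2--4 of Algorithm~\ref{alg:coin} sum to at most $\frac14+\frac12+\frac1{99}<1$.

\begin{lemma}\label{lem:scan}
Under $\kappa$-regular noise, \textsc{Scan} is a probe for $v=\tanh(\mu/L)/b$, and $\tau$ has scale $C\kappa^{-2}$.
\end{lemma}
\begin{proof}
Since $0<w_j\le\lambda\le b/20$, the stopping rule gives $0\le A_n\le1$ and $|S_n|\le b/4$ for all $n\le\tau$. This proves (P1).

\emph{A pathwise inequality.} Let $Q_j=q_1+\dots+q_j$ and $\bar q_j=Q_j/j$, with $\bar q_0=0$. Then $\lambda\bar q_j\le w_j\le\lambda(\bar q_j+1/j)$. We use the telescoping step from the classical proof of Hardy's inequality \citep[Theorem 326]{hlp}. From $q_j=j\bar q_j-(j-1)\bar q_{j-1}$ and $2\bar q_j\bar q_{j-1}\le\bar q_j^2+\bar q_{j-1}^2$ we get
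\[
2\bar q_jq_j\ge(j+1)\bar q_j^2-(j-1)\bar q_{j-1}^2 .
\]
Summing over $j\le n\le\tau$ yields
\[
\sum_{j\le n}\bar q_j^2+\frac{Q_n^2}{n}\le2\sum_{j\le n}\bar q_jq_j\le\frac{2A_n}\lambda\le\frac2\lambda .
\]
Consequently, for all $n\le\tau$,
\begin{equation}\label{eq:path}
Q_n\le\sqrt{2n/\lambda}\qquad\text{and}\qquad\sum_{j\le n}w_j^2\le2\lambda^2\Big(\frac2\lambda+2\Big)\le5\lambda .
\end{equation}

\emph{The number of pulls.} By \eqref{eq:q}, the process $\exp(0.3\kappa n-Q_n)$, stopped at $\tau$, is a supermartingale. Markov's inequality and \eqref{eq:path} give
\[
\Pr(\tau\ge n)\le\exp\big(\sqrt{2n/\lambda}-0.3\kappa n\big)\le e^{-\kappa n/5}\qquad\text{for }n\ge\frac{200}{\lambda\kappa^2}.
\]
So $\tau$ is finite and has scale $C\kappa^{-2}$.

\emph{Proof of (P2).} The subtraction formula for $\tanh$ gives
\begin{equation}\label{eq:mobius}
\tanh(\eta_j/L)=\frac{y_j-u}{1-uy_j}=y_j-\frac{q_ju}{1-uy_j}=y_j-q_j\sum_{k\ge1}y_j^{k-1}u^k .
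\end{equation}
Let $M_n=\sum_{j\le n\wedge\tau}w_j\tanh(\eta_j/L)$. Since $u=bv$, equation \eqref{eq:mobius} says that
\[
\sum_{k\ge0}a_kv^k=v+M_\tau/b .
\]
The weights are predictable and the noise is conditionally symmetric, so $M$ is a martingale. By \eqref{eq:path} it is bounded in $L^2$. Hence $\EE M_\tau=0$.

\emph{Proof of (P3).} By Hoeffding's lemma, $\exp(zM_n-\frac{z^2}2\sum_{j\le n\wedge\tau}w_j^2)$ is a supermartingale for every real $z$. Together with \eqref{eq:path}, this gives $\Pr(|M_\tau|\ge x)\le2e^{-x^2/(10\lambda)}$. By \eqref{eq:mobius},
\[
|S_\tau-M_\tau|\le A_\tau\frac{|u|}{1-|u|}\le\frac b9 .
\]
If $a_1>\lambda$, the scan stopped because $|S_\tau|\ge b/5$, and then $|M_\tau|\ge b/12$. Therefore
\[
\EE|a_1|\le\lambda+2\exp\big(-b^2/(1440\lambda)\big)\le\rho. \qedhere
\]
\end{proof}

The next proof compares the recursion with truncated versions that call an ideal oracle. This is a standard device in perfect simulation \citep{huber17}.

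\begin{lemma}\label{lem:rec}
Run Algorithm~\ref{alg:coin} with any probe for $v$ in place of \textsc{Scan}. Then it terminates almost surely and returns a $v$-coin. The total number of probes has scale $O(1)$.
\end{lemma}
\begin{proof}
Let $\textsc{Coin}_0$ be an ideal $v$-coin. For $h\ge1$, let $\textsc{Coin}_h$ be Algorithm~\ref{alg:coin} with its recursive calls answered by $\textsc{Coin}_{h-1}$. If $\textsc{Coin}_{h-1}$ returns $v$-coins, then given the probe, the output of $\textsc{Coin}_h$ has mean
\[
a_0+\frac{a_1}2\cdot2v+\sum_{k\ge2}a_kv^k .
\]
By (P2) and induction, every $\textsc{Coin}_h$ terminates and returns a $v$-coin.

Let $K_h$ count all calls in a run of $\textsc{Coin}_h$, including the root and the ideal calls. Put $\beta=1/(3D)$ and $z=1+\beta/2$. We claim that
\begin{equation}\label{eq:tree}
\EE z^{K_h}\le1+\beta\qquad\text{for all }h .
\end{equation}
This holds for $h=0$, since $K_0=1$. Assume it for $h-1$. Each output $\xi\in\{-1,1\}$ of a child has probability $p_\xi=(1+\xi v)/2>1/3$. Hence, given the past,
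\[
\EE\big[z^{K_{h-1}}1_{\{\text{output}=\xi\}}\big]\le p_\xi+\EE[z^{K_{h-1}}-1]\le(1+3\beta)p_\xi .
\]
Condition on the root's probe and branch. After that, the root acts only on the outputs of its children and on its own random bits. Multiply the last inequality along each complete transcript of these outputs and bits, and sum over the countably many transcripts. This gives $\EE z^{K_h}\le z\,\EE(1+3\beta)^J$, where $J$ is the number of children of the root.

In the doubling branch, $\EE(1+3\beta)^J\le\EE e^{J/D}\le2$. In branch $k\ge2$, convexity gives $(1+3\beta)^k-1\le3\beta\cdot2^k$. In the other branches $J=0$. By (P1) and (P3),
\[
\EE(1+3\beta)^J-1\le\frac\rho2+3\beta\sum_{k\ge2}b^{k-1}2^k=3\beta\Big(\frac1{200}+\frac4{98}\Big)\le\frac\beta4 .
\]
Since $(1+\beta/2)(1+\beta/4)\le1+\beta$, the claim follows.

Finally, couple \textsc{Coin} and $\textsc{Coin}_h$ so that they agree until a call at depth $h$ is made. Such a call forces $K_h>h$, which has probability at most $2z^{-h}$ by \eqref{eq:tree}. Letting $h\to\infty$ shows that \textsc{Coin} terminates and returns a $v$-coin. By monotone convergence, its number of calls also satisfies \eqref{eq:tree}.
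\end{proof}

\begin{theorem}[Exact Gaussian filter]\label{thm:filter}
There is a single procedure, with no input parameters, that has the following property. For every $|\mu|\le1$, every $\kappa\in(0,1]$ and every $\kappa$-regular noise, its output has law exactly $\cN(\mu,1)$ given the past. Its number of pulls has scale $C\kappa^{-2}$. For an $\alpha$-heavy tail, this scale is $O(1+\alpha^{-2})$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:comp}, \ref{lem:scan} and~\ref{lem:rec}, \textsc{Coin} returns a $v$-coin at a cost of scale $C\kappa^{-2}$. Draw an odd $k\ge1$ with probability $b^k/(k\artanh b)$, and multiply $k$ such coins. The product has mean
\[
\frac{\artanh(bv)}{\artanh b}=\frac\mu B,\qquad\text{where }B=L\artanh b<11 .
\]
Apply Lemma~\ref{lem:gauss} to these products with $\sigma=1/B$, and multiply the result by $B$. The output is $\cN(\mu,1)$. Two more applications of Lemma~\ref{lem:comp} bound the cost. The last sentence of the theorem follows from \eqref{eq:alpha}.
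\end{proof}

\subsection{An Optimal Filter for Every Noise Class}

More knowledge about the noise can make filtering cheaper. Let $\cP$ be any nonempty class of symmetric laws, and suppose that the $\eta_j$ are i.i.d.\ from an unknown $P\in\cP$. We compare two quantities, both possibly infinite.
\begin{itemize}
\item $n(\cP)$ is the least $n$ for which some $f:\RR^n\to[-1,1]$ satisfies $\EE|f(r_1,\dots,r_n)-\mu|\le1/4$ for all $|\mu|\le1$ and $P\in\cP$. By Jensen's inequality, randomization does not help.
\item $N(\cP)$ is the infimum of the worst-case expected number of pulls, over all filters that are exact for all $|\mu|\le1$ and $P\in\cP$.
\end{itemize}

\begin{theorem}\label{thm:class}
For every class $\cP$ of symmetric laws,
\[
n(\cP)/512\ \le\ N(\cP)\ \le\ C\,n(\cP).
\]
If $n(\cP)<\infty$, there is an exact filter whose number of pulls has scale $C\,n(\cP)$.
\end{theorem}
\begin{proof}
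For the lower bound, take an exact filter with worst-case expected cost $N$. The average of $64$ outputs, clipped to $[-1,1]$, has mean error at most $1/8$. If this needs more than $\lfloor512N\rfloor$ pulls, stop and return $0$. By Markov's inequality this adds at most $1/8$ to the error. Hence $n(\cP)\le512N$.

For the upper bound we build a new probe. Let $f$ attain $n=n(\cP)$. A \emph{batch} is a vector $r$ of $n$ new rewards, and scalars are added to it coordinatewise. Since $-r$ is distributed as a batch with center $-\mu$, we may replace $f(r)$ by $(f(r)-f(-r))/2$ and assume that $f$ is odd. Then the function
\[
H(x)=\EE f(x+\eta_1,\dots,x+\eta_n),\qquad x\in\RR,
\]
is odd and bounded by $1$, and $|H(x)-x|\le1/4$ on $[-1,1]$.

\emph{Step 1: improving the accuracy.} Let $\epsilon\in(0,1/2)$ be an absolute constant, fixed in Step 2. Put $g(x)=\int_{x-1/2}^{x+1/2}H$. Then $g(0)=0$, and $g'(x)=H(x+\frac12)-H(x-\frac12)\in[\frac12,\frac32]$ for almost all $|x|\le\frac12$. So $|x-g(x)|\le|x|/2$ on this interval. Also, $g(\mu-m)=\EE f(r-m+U)$ for $U$ uniform on $[-\frac12,\frac12]$.

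Let $m_0$ be an empirical mean of $f(r)$. Let $m_{i+1}$ be $m_i$ plus an empirical estimate of $g(\mu-m_i)$ from new batches. Suppose that all these empirical means are within $\epsilon/8$ of their expectations. Then, by induction,
\[
|m_i-\mu|\le\tfrac12\qquad\text{and}\qquad|m_{i+1}-\mu|\le\tfrac12|m_i-\mu|+\epsilon/8 .
\]
After $\lceil\log_2(2/\epsilon)\rceil$ steps the error is at most $\epsilon/2$. By Hoeffding's inequality, a number of batches depending only on $\epsilon$ makes the failure probability at most $\epsilon/4$. After clipping to $[-1,1]$, the mean error is at most $\epsilon$.

Average this estimator over its internal randomness and take its odd part. We may thus assume from now on that $n=O(n(\cP))$, that $H$ is odd with $|H|\le1$, and that
\begin{equation}\label{eq:H}
|H(x)-x|\le\epsilon\qquad\text{for }|x|\le1 .
\end{equation}

\emph{Step 2: smoothing.} For $\sigma\in(0,1]$, let $c(x)=\sigma/(\pi(\sigma^2+x^2))$ be the Cauchy density. Let $p$ be its convolution with $\cN(0,\sigma^2)$. The density $p$ is smooth, and it is even and unimodal because both factors are. The function $h=H*p$ is odd.

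Write $H=\mathrm{clip}+E$, where $\mathrm{clip}$ is the projection onto $[-1,1]$. By \eqref{eq:H}, $|E|\le\epsilon$ on $[-1,1]$, and $|E|\le2$ everywhere. We have
\[
h'(x)=\int_{-1}^1p(x-t)\,dt+\int E(x-t)p'(t)\,dt .
\]
Unimodality gives $\int|p'|=2p(0)\le1/\sigma$ and $\int_{|t|>1/2}|p'|=2p(\frac12)\le4\int_{|t|>1/4}p$. Hence
\[
|h'(x)-1|\le9\int_{|t|>1/4}p(t)\,dt+\frac\epsilon\sigma\qquad\text{for }|x|\le\tfrac12 .
\]
The integral tends to $0$ as $\sigma\to0$. Put $\gamma=80\epsilon$. Choose first $\sigma$ and then $\epsilon$, both absolute constants, so that
\begin{equation}\label{eq:h}
|h'(x)-1|\le\rho/10\quad\text{for }|x|\le\tfrac12,\qquad\text{and}\qquad16\gamma/\sigma^2\le b .
\end{equation}

\emph{Step 3: a series for the bias.} Let $\nu=H(\mu)$, and now let $v=(\mu-\nu)/\gamma$. By \eqref{eq:H}, $|v|\le1/80$. Rounding $f(r)$ gives a $\nu$-coin, so Lemma~\ref{lem:gauss} lets us sample $W\sim\cN(\nu,\sigma^2)$. Draw $X$ with density $c$ and a new batch $r$, and define
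\[
F(z)=f(r-W-X)\,\frac{c(X-\gamma z)}{c(X)},\qquad z+\frac{F(z)}\gamma=\sum_{k\ge0}c_kz^k .
\]
If $z$ is complex and $|z|\le\sigma/(2\gamma)$, then $|X-\gamma z\pm i\sigma|\ge|X\pm i\sigma|/2$. So $F$ is analytic and bounded by $4$ on this disc. By Cauchy's estimates, $c_0$ and $c_1$ are bounded by absolute constants, and by \eqref{eq:h},
\[
|c_k|\le\frac4\gamma\Big(\frac{2\gamma}\sigma\Big)^k=\frac{16\gamma}{\sigma^2}\Big(\frac{2\gamma}\sigma\Big)^{k-2}\le b^{k-1}\qquad\text{for }k\ge2 .
\]
For real $z$ in the disc, integrating over $r$, $X$ and $W$ gives $\EE F(z)=h(\gamma v-\gamma z)$. Since $h(0)=0$ and $|\gamma v|\le\epsilon$, it follows from \eqref{eq:h} that
\begin{equation}\label{eq:c}
\EE\sum_{k\ge0}c_kv^k=v,\qquad|\EE c_0|=\frac{|h(\gamma v)|}\gamma\le\frac1{40},\qquad|\EE c_1|=|1-h'(\gamma v)|\le\frac\rho{10}.
\end{equation}

\emph{Step 4: the probe.} Suppose that we can sample a variable $Z$ with $|Z|\le2^j\beta$ and $|\EE Z|\le\beta/10$. Round $Z/(2^j\beta)$ to a coin, apply Lemma~\ref{lem:double} $j$ times in succession, and multiply by $\beta$. The result takes the values $\pm\beta$ and has mean $\EE Z$.

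By \eqref{eq:c}, we may do this for $c_0$ with $\beta=1/4$ and for $c_1$ with $\beta=\rho$, in both cases with $j=O(1)$. Call the results $a_0$ and $a_1$, and put $a_k=c_k$ for $k\ge2$. These coefficients satisfy (P1)--(P3), and by Lemma~\ref{lem:comp} their cost has scale $O(n)$.

Lemma~\ref{lem:rec} now provides $v$-coins. Flip a $\nu$-coin with probability $1/(1+\gamma)$, and a $v$-coin otherwise. The result has mean $(\nu+\gamma v)/(1+\gamma)=\mu/(1+\gamma)$. Lemma~\ref{lem:gauss} and rescaling give $\cN(\mu,1)$. By Lemma~\ref{lem:comp}, the total cost has scale $O(n(\cP))$.
\end{proof}

\begin{remark}
Consider the symmetric Pareto law with $\Pr(|\eta|>y)=y^{-\alpha}$ for $y\ge1$, where $\alpha\le1$. Its density vanishes on $(-1,1)$ and is at least $\alpha/32$ for $1\le|y|\le4$. With $C/\alpha$ samples, the midpoint of the longest gap between the rewards in $[-3,3]$ is within $1/16$ of $\mu$ with probability at least $15/16$. So for this law, exact filtering costs only $O(1/\alpha)$.
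\end{remark}

\subsection{Comparison with Previous Robust Estimators}

The truncated mean and the median of means need a moment of order above one. The mean of medians does not, but its analysis places each median in $[-4^{1/\alpha},4^{1/\alpha}]$, an interval that holds most of the noise. This is the source of the exponential in \eqref{eq:old}. \textsc{Scan} draws its signal from the rewards with noise of constant size. These may be a small minority, but their fraction is at least of order $\min\{\alpha,1\}$.

All three earlier estimators use a fixed number of samples. An exact filter cannot do so.

\begin{proposition}
Let $\alpha>0$. No filter with a deterministic bound on its number of pulls is exact for all i.i.d.\ noises with an $\alpha$-heavy tail.
\end{proposition}
\begin{proof}
Suppose that $n$ pulls suffice. Let the noise be uniform on $[-M,M]$ with probability $\pi$, and zero otherwise, where $M\ge1$. The probability of a positive output is a polynomial in $\pi$. For $\pi\le M^{-\alpha}$ the noise has an $\alpha$-heavy tail, so the polynomial equals $\Pr(\cN(\mu,1)>0)$. It therefore has this value at $\pi=1$ as well. But at $\pi=1$ the samples for $\mu=1$ and $\mu=-1$ are within total variation distance $n/M$. For large $M$ this is a contradiction.
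\end{proof}

\section{An Optimal Algorithmic Framework for Super Heavy-Tailed Linear Bandits}

\subsection{A Generic Bandit Algorithm}
We use the wrapper of \citet{zhong} with an exact filter. Short blocks are padded, which limits the number of rounds that the base algorithm must play.

\begin{algorithm}[H]
\caption{Reduction to Gaussian bandits}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a bandit algorithm $\cA$, an exact filter, the horizon $T$ and an integer $\tilde n\ge1$.
\STATE Start $\cA$ with horizon $m=\lceil T/\tilde n\rceil$. Halt as soon as $T$ pulls have been made.
\FOR{$j=1,\dots,m$}
\STATE Run the filter on the arm requested by $\cA$, and give its output to $\cA$ as the reward.
\STATE If the filter used fewer than $\tilde n$ pulls, pull the same arm until the block has length $\tilde n$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
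Suppose that, with horizon $m$ and i.i.d.\ $\cN(0,1)$ noise, $\cA$ has regret at most $R(d,m,\delta)$ with probability at least $1-\delta$, and expected regret at most $\bar R(d,m)$. Any guarantee for $1$-sub-Gaussian noise qualifies.

\begin{theorem}[Regret Minimization]\label{thm:regret}
Run Algorithm~\ref{alg:main} in one of the following settings.
\begin{enumerate}
\item[(a)] The noise has an $\alpha$-heavy tail, $\tilde n=\lceil\alpha^{-2}\rceil$, and the filter is that of Theorem~\ref{thm:filter}.
\item[(b)] The noise is $\kappa$-regular, $\tilde n=\lceil\kappa^{-2}\rceil$, and the filter is that of Theorem~\ref{thm:filter}.
\item[(c)] Each arm has i.i.d.\ noise with a law in $\cP$, $\tilde n=n(\cP)<\infty$, and the filter is that of Theorem~\ref{thm:class}.
\end{enumerate}
Then $\EE\,\Reg(T)\le C\tilde n\,\bar R(d,\lceil T/\tilde n\rceil)$. Moreover, with probability at least $1-2\delta$,
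\[
\Reg(T)\le C\tilde n\,\big[R(d,\lceil T/\tilde n\rceil,\delta)+\log(1/\delta)\big].
\]
\end{theorem}
\begin{proof}
We first allow any $\tilde n\ge1$ and any exact filter whose cost has scale $s$. For the analysis, let all $m$ blocks run to completion. Together they cover the first $T$ rounds. Let $\Delta_j\in[0,2]$ be the gap of the $j$-th requested arm, and let $N_j$ be the cost of the filter in block $j$. Then
\[
\Reg(T)\le\sum_{j=1}^m(\tilde n+N_j)\Delta_j .
\]
Given the past, each reward passed to $\cA$ is Gaussian with the correct mean and variance one. Since $\cA$ sees nothing else, its transcript has exactly the same law as in the Gaussian bandit. So $\sum_j\Delta_j$ has mean at most $\bar R(d,m)$, and is at most $R(d,m,\delta)$ with probability at least $1-\delta$.

The gap $\Delta_j$ is determined before block $j$ starts, and $\EE[N_j\mid\text{past}]\le s$. Hence $\EE\,\Reg(T)\le(\tilde n+s)\bar R(d,m)$.

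By Jensen's inequality, $\EE[e^{\Delta_jN_j/(2s)}\mid\text{past}]\le2^{\Delta_j/2}\le e^{\Delta_j/2}$. So $\exp\big(\sum_{j\le m}\Delta_j(N_j-s)/(2s)\big)$ has mean at most one. Markov's inequality and a union bound show that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:general}
\Reg(T)\le(\tilde n+s)R(d,m,\delta)+2s\log(1/\delta).
\end{equation}
In each of the three settings, $s\le C\tilde n$ by Theorem~\ref{thm:filter} or Theorem~\ref{thm:class}.
\end{proof}

\begin{remark}
Because the transcript of $\cA$ has exactly its Gaussian law, other guarantees transfer as well. For example, run a best arm identification method on the filter of Theorem~\ref{thm:filter}, without padding. Its error probability is unchanged, and its expected sample size is multiplied by at most $C\kappa^{-2}$. This needs no knowledge of $\kappa$.
\end{remark}

In settings (a) and (b), the tail parameter is used only for padding. If all pulls share one noise law, a short pilot run can replace it.

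\begin{corollary}[Unknown noise]\label{cor:unknown}
Assume that $R$ is nondecreasing in the horizon. There is a reduction, with inputs $\cA$, $T$ and $\delta$ only, that has the following property. For i.i.d.\ noise with any symmetric law $P$, and with $\kappa=\kappa(P)$, with probability at least $1-3\delta$,
\[
\Reg(T)\le C\kappa^{-2}\big[R(d,\lceil\kappa^2T\rceil,\delta)+\log(2/\delta)\big].
\]
\end{corollary}
\begin{proof}
Let $\ell=2\log(2/\delta)\ge1$. Pull any arm until the first time $\tau_0$ at which $\sum_{t\le\tau_0}q_t\ge\ell$. By \eqref{eq:q}, $\Pr(\tau_0>n)\le e^{\ell-0.3\kappa n}$. Since $\EE q_t\le2\kappa$ and $e^q\le1+2q$ on $[0,1]$, we also have $\Pr(\tau_0\le n)\le e^{4\kappa n-\ell}$.

Take $n=\lceil7\ell/\kappa\rceil$ in the first bound and $n=\lfloor\ell/(8\kappa)\rfloor$ in the second. With probability at least $1-\delta$ we get $\ell/(8\kappa)\le\tau_0\le8\ell/\kappa$. On this event the pilot has regret at most $16\ell/\kappa$, and $\tilde n=\lceil(8\tau_0/\ell)^2\rceil$ lies in $[\kappa^{-2},4097\kappa^{-2}]$. Run Algorithm~\ref{alg:main} with this $\tilde n$, and apply \eqref{eq:general} conditionally on the pilot.
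\end{proof}

\begin{corollary}\label{cor:oful}
Suppose that the noise has an $\alpha$-heavy tail. With OFUL as the base algorithm, with probability at least $1-3\delta$,
\[
\Reg(T)\le C(1+\alpha^{-1})\,d\sqrt T\log(2T/\delta).
\]
For i.i.d.\ noise this is attained without knowing $\alpha$. In MAB with $d$ arms and known $\alpha$, the base algorithm MOSS gives $\EE\,\Reg(T)\le C(1+\alpha^{-1})\sqrt{dT}$.
\end{corollary}
\begin{proof}
OFUL satisfies $R(d,m,\delta)\le Cd\sqrt m\log(2m/\delta)$ \citep{oful}. MOSS has expected regret at most $39\sqrt{dm}$ plus the sum of the gaps \citep[Theorem 9.1]{ls}. Together with the trivial bound $2m$, this gives $\bar R(d,m)\le41\sqrt{dm}$.

If $T\ge\tilde n$, then $\tilde n\sqrt{\lceil T/\tilde n\rceil}\le\sqrt{2\tilde nT}$, and Theorem~\ref{thm:regret}(a) gives both bounds. If $T<\tilde n$, then $\Reg(T)\le2T\le2\sqrt{\tilde nT}$. For unknown $\alpha$, make the same calculation in Corollary~\ref{cor:unknown} with $\kappa(P)^{-2}$ in place of $\tilde n$, and use \eqref{eq:alpha}.
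\end{proof}

With the same base algorithm, the reduction of \citet{zhong} has a factor of at least $4^{1/\alpha}\sqrt{\log(T/\delta)\log(1/\delta)}$ where we have $1+\alpha^{-1}$. We now show that the new factor cannot be improved.

\begin{theorem}[Lower Bound]\label{thm:lower}
For each $\alpha\in(0,1]$ there is a symmetric law whose largest valid tail exponent is $\alpha$, such that under i.i.d.\ noise with this law:
\begin{enumerate}
\item[(a)] every exact filter uses at least $4/\alpha^2$ pulls on average when $\mu=1$;
\item[(b)] if $\cX$ is the unit ball and $T\ge d^2/\alpha^2$, every algorithm has $\EE\,\Reg(T)\ge d\sqrt T/(14\alpha)$ for some $\|\theta\|_2\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z\sim\cN(0,1)$, and define $\sigma$ by $\sigma^{-\alpha}=\max_{t>0}t^\alpha\Pr(|Z|>t)$. This is the largest $\sigma$ for which $\eta=\sigma Z$ satisfies $\Pr(|\eta|>y)\le y^{-\alpha}$ for all $y>0$. Equality holds at some $y$, necessarily with $y>1$. So no larger exponent is valid.

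We claim that $2/\alpha\le\sigma\le4/\alpha$. The function $\log\Pr(|Z|>t)$ is concave on $[0,\infty)$, and its slope at zero is $-\sqrt{2/\pi}\le-2/e$. Hence
\[
\Pr(2|Z|/\alpha>y)\le e^{-\alpha y/e}\le y^{-\alpha},
\]
which gives $\sigma\ge2/\alpha$. In the other direction, $0.63\alpha\le1-e^{-\alpha}\le\Pr(|\eta|\le e)\le e\sqrt{2/\pi}/\sigma$ gives $\sigma\le4/\alpha$.

(a) Compare $\mu=1$ with $\mu=-1$. The Kullback--Leibler divergence is $2/\sigma^2$ for one pull and $2$ for the output. Wald's identity and the data processing inequality give $\EE N\ge\sigma^2\ge4/\alpha^2$.

(b) We use Theorem 24.2 of \citet{ls}: on the unit ball with $\cN(0,1)$ noise and $d\le2T$, every algorithm has expected regret at least $d\sqrt T/(16\sqrt3)$ for some parameter of squared norm $d^2/(48T)$. Multiply the rewards by $\sigma$. The squared norm becomes $\sigma^2d^2/(48T)\le1$, and the regret becomes at least $\sigma d\sqrt T/(16\sqrt3)\ge d\sqrt T/(14\alpha)$.
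\end{proof}

\begin{remark}
Part (b) shows that the overhead is optimal among all reductions, exact or not. Suppose that a reduction guarantees expected regret $Cn\bar R(d,\lceil T/n\rceil)$ for every base algorithm. Take $d=1$ and run MOSS on the arms $\pm1$. The guarantee is then $O(\sqrt{nT})$, so $n=\Omega(\alpha^{-2})$ whenever $T\ge\alpha^{-2}$.
\end{remark}

\section{Conclusion}
A bandit with symmetric $\alpha$-heavy-tail noise can simulate a Gaussian bandit exactly, at a cost of $\Theta(1+\alpha^{-2})$ pulls per round. For a general class of symmetric laws, the cost is that of estimating the center to constant accuracy.

Three limitations remain. Our absolute constants are very large, and we make no claim about practical performance. Like the reduction of \citet{zhong}, ours needs repeated pulls, so it does not cover arm sets that change in every round. Finally, Theorem~\ref{thm:class} gives the optimal cost of filtering for each class, but an algorithm tailored to one class may have smaller regret than the reduction.

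\end{document}
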